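# A Short Convergence Proof for Asynchronous Federated Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** FedAsync trains a shared model by mixing in stale local models as they arrive. We give a short proof of the convergence theorem stated for it by Xie, Koyejo and Gupta, with explicit constants and a smaller error term. The proof uses one Taylor estimate per epoch and one telescoping sum. The published hypotheses turn out to be unsatisfiable, so we also show that the same argument works under hypotheses that can be met, including non-IID data with uniformly sampled devices.

## 1 Introduction

In federated learning [2], many devices fit one model without pooling their data. A synchronous server must wait for the slowest participant in each round. FedAsync, due to Xie, Koyejo and Gupta [1], removes the wait by averaging each local model into the global model on arrival.

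The main theorem of [1] bounds the smallest expected squared gradient norm among the global models. Its proof follows a regularized objective through every local iteration, then through the averaging step, and then across the delay.

Later work analyzes hierarchical variants [3] and adaptive mixing with strongly convex local losses [4]. Another line studies servers that add the workers' increments to the current model [5, 6, 7]. Those results do not cover FedAsync, whose averaging also pulls the global model back toward a stale one.

We give a direct proof of the theorem of [1]. It rests on (i) treating a whole local run as one bounded step, and (ii) expanding the objective only at the stale model from which that run started. Both devices are borrowed. The first follows the perturbed-iterate viewpoint [8] as used in [5, 6]. The second is the classical three-point descent estimate (see the proof of Lemma 2.3 in [9], and [10] for a related treatment of delays). This note contributes the following:

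- A deterministic inequality for the server, valid for every mixing weight and every pattern of bounded delays.
- A short derivation of the theorem of [1] from it, with a sharper bound and no restriction on the learning rate.
- The same bound under satisfiable hypotheses, obtained by changing one step of the proof.

**Table 1: Notation.**

| Symbol | Meaning |
|---|---|
| $x_t$ | Global model after epoch $t$ |
| $i_t,\ \tau_t,\ H_t$ | Device, time stamp and length of the local run received in epoch $t$ |
| $y_{t,h},\ v_{t,h}$ | Local model and search direction at step $h$ of that run |
| $u_t$ | Total step taken by that run |
| $\alpha,\ \gamma,\ \rho$ | Mixing weight, learning rate, regularization weight |
| $\delta$ | $H_{\max}/H_{\min}$ |

## 2 Problem formulation

Device $i\in\{1,\dots,n\}$ has a data distribution $\mathcal D^i$ and a loss $F_i(x)=\mathbb E_{z\sim\mathcal D^i}f(x;z)$, where $f$ is differentiable in $x\in\mathbb R^d$. The distributions may differ. The objective is $F=\frac1n\sum_iF_i$, and the quantity to be bounded after $T$ epochs is
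$$m=\min_{0\le t<T}\mathbb E\|\nabla F(x_t)\|^2 .$$
Norms are Euclidean, and $x_0$ is fixed.

## 3 Methodology

Fix $\alpha\in(0,1]$, $\gamma>0$ and $\rho\ge0$, and put $g_{x'}(x;z)=f(x;z)+\frac\rho2\|x-x'\|^2$. As in the theorem of [1], the mixing weight is constant. We index each local run by the epoch in which it reaches the server, and abbreviate $\tau_t$ to $\tau$ when $t$ is clear.

> **Algorithm 1 (FedAsync [1]).** For $t=1,\dots,T$:
>
> *Worker.* Device $i_t$ starts from $y_{t,0}=x_\tau$, where $0\le\tau\le t-1$. For $h=1,\dots,H_t$ it draws $z_{t,h}\sim\mathcal D^{i_t}$ and sets
> $$v_{t,h}=\nabla g_{x_\tau}(y_{t,h-1};z_{t,h}),\qquad y_{t,h}=y_{t,h-1}-\gamma v_{t,h}.$$
>
> *Server.* $x_t=(1-\alpha)x_{t-1}+\alpha y_{t,H_t}$.

With $u_t=\gamma\sum_{h=1}^{H_t}v_{t,h}$, the algorithm becomes the single recursion
$$x_t-x_{t-1}=\alpha(x_\tau-x_{t-1})-\alpha u_t. \tag{1}$$

**Remark 1.** The first term on the right is the pull toward the stale model. If the delay is at most $K$, this term is $\alpha$ times a sum of at most $K$ earlier increments. The proof therefore distinguishes $\alpha K\le\frac12$ from $\alpha K>\frac12$.

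## 4 Convergence analysis

The two regularity notions are those of [1].

**Definition 1 (Smoothness).** A differentiable $F$ is $L$-smooth if $F(y)\le F(x)+\langle\nabla F(x),y-x\rangle+\frac L2\|y-x\|^2$ for all $x,y$.

**Definition 2 (Weak convexity).** A differentiable $F$ is $\mu$-weakly convex, with $\mu\ge0$, if $F+\frac\mu2\|\cdot\|^2$ is convex. Equivalently, $F(y)\ge F(x)+\langle\nabla F(x),y-x\rangle-\frac\mu2\|y-x\|^2$ for all $x,y$.

**Assumption 1.** $F$ is $L$-smooth and $\mu$-weakly convex. In every epoch, $1\le H_{\min}\le H_t\le H_{\max}$ and $t-1-\tau_t\le K$, where $K\ge0$ is an integer. Moreover, $\|\nabla f(x;z)\|^2\le V$ for all $x,z$, and $\|v_{t,h}\|^2\le V$ for all $t,h$.

The hypotheses of [1] imply Assumption 1 with $V=V_2$. Indeed, they require $t-\tau_t\le K$ and $\|\nabla g_{x'}(x;z)\|^2\le V_2$ for all $x,x',z$, and the choice $x'=x$ bounds $\nabla f$. They also include the following condition on $\rho$ at every local step:
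$$(1+2\rho+\epsilon)V\le\Big(\rho^2-\frac\rho2\Big)\|y_{t,h-1}-x_\tau\|^2. \tag{R}$$

As in [1], $\mathcal O(\cdot)$ hides the constants $L,\mu,\rho,V$. All proofs are in Appendix A.

**Theorem 1.** *Let $\epsilon>0$, and suppose that Assumption 1 and (R) hold. Then, with $c=2\rho$,*
$$m\le\frac{\mathbb E[F(x_0)-F(x_T)]}{\alpha\gamma\epsilon TH_{\min}}+\frac{4V\alpha KH_{\max}}{\epsilon H_{\min}}+\frac{\big(c+3(L+\mu)(K+1)\big)V\gamma H_{\max}^2}{\epsilon H_{\min}}. \tag{2}$$

Since $(K+1)H_{\max}^2\le H_{\max}^3+K^2H_{\max}^2$, inequality (2) implies the conclusion of [1]:
$$m\le\frac{\mathbb E[F(x_0)-F(x_T)]}{\alpha\gamma\epsilon TH_{\min}}+\mathcal O\!\left(\frac{\gamma H_{\max}^3+\alpha KH_{\max}+\alpha^2\gamma K^2H_{\max}^2+\gamma K^2H_{\max}^2}{\epsilon H_{\min}}\right).$$
The further requirements $\gamma<1/L$ and $\rho>\mu$ of [1] are not needed. The devices, delays and run lengths may be random, with arbitrary dependence.

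If $F$ is bounded below, substituting $\alpha=H_{\min}^{-1/2}$, $\gamma=T^{-1/2}$ and $T=H_{\min}^5$ in (2) gives
$$m=\mathcal O\!\left(\frac{F(x_0)-\inf F}{\epsilon H_{\min}^3}+\frac{K\delta}{\epsilon H_{\min}^{1/2}}+\frac{(K+1)\delta^2}{\epsilon H_{\min}^{3/2}}\right).$$
This implies the rate stated for these parameters in the appendix of [1].

**Remark 2.** Read literally, the hypotheses of [1] cannot hold. First, $\nabla g_{x'}(x;z)$ is unbounded in $x'$ when $\rho>0$. Assumption 1 avoids this by bounding only the directions actually used. Second, the right side of (R) vanishes at $h=1$, which forces $V=0$. The published statement is thus vacuously true.

Our proof does not appeal to this. Like [1], it uses (R) once, to bound an inner product from below. Still, any statement that assumes (R) is degenerate, so the next theorem replaces it.

**Theorem 2.** *Let $\epsilon>0$. Suppose that Assumption 1 holds and that all $\tau_t$ and $H_t$ are deterministic. Then (2) holds, without (R), in each of the following cases.*

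*(a) With $c=\ell+\rho$, if every $\nabla F_i$ is $\ell$-Lipschitz, each $z_{t,h}$ has law $\mathcal D^{i_t}$ given $(x_\tau,i_t,y_{t,h-1})$, and for every $t$,*
$$\mathbb E\langle\nabla F(x_\tau),\nabla F_{i_t}(x_\tau)\rangle\ge\epsilon\,\mathbb E\|\nabla F(x_\tau)\|^2 .$$

*(b) With $c=(1+2\epsilon)(L+2\mu)+\rho$, if for every $t,h$, writing $y=y_{t,h-1}$,*
$$\mathbb E\langle\nabla F(y)+\rho(y-x_\tau),\,v_{t,h}\rangle\ge\epsilon\,\mathbb E\|\nabla F(y)\|^2 .$$

The inequality in (a) is a standard descent-direction condition (compare [11, Assumption 4.3]). It holds with $\epsilon=1$ whenever $i_t$ is uniform and independent of $x_\tau$, however much the $\mathcal D^i$ differ. The inequality in (b) is the consequence of (R) on which the proof in [1] relies, required here only in expectation.

## 5 Examples

Three examples show the role of the hypotheses.

### 5.1 Uniformly sampled devices

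Suppose that $\|\nabla f\|^2\le V_1$ and $\gamma\rho\le1$. The vectors $w_h=\rho(y_{t,h}-x_\tau)$ satisfy $w_0=0$ and
$$w_h=(1-\gamma\rho)w_{h-1}-\gamma\rho\,\nabla f(y_{t,h-1};z_{t,h}).$$
Hence $\|w_h\|\le\sqrt{V_1}$ by induction, and both gradient bounds in Assumption 1 hold with $V=4V_1$.

Suppose also that the $\nabla F_i$ are Lipschitz, $F$ is bounded below, and devices are drawn uniformly and independently under a fixed schedule. For fixed $K$ and $H_{\max}$, Theorem 2(a) with $\alpha=\gamma=T^{-1/3}$ gives $m=\mathcal O(T^{-1/3})$.

### 5.2 A single reporting device

Condition (R) cannot simply be deleted. Take the noiseless losses $F_1=0$ and $F_2(x)=2\sin x$, start at $x_0=0$, and let only device 1 report, with $\tau_t=t-1$. Assumption 1 holds, the model never moves, and $m=1$. For any fixed $c$, however, the right side of (2) tends to zero as $\alpha,\gamma\to0$.

### 5.3 Large mixing weights

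Take the noiseless losses $F_1(x)=x$ and $F_2(x)=-x$. Let the devices alternate, with $H_t=1$ and $\tau_t=\max(t-2,0)$. Then (1) gives
$$|x_t-x_{t-1}|=(\alpha+\dots+\alpha^t)\gamma,$$
which tends to $\alpha\gamma/(1-\alpha)$ for $\alpha<1$. So bounded gradients and delays do not give the estimate $\|x_\tau-x_{t-1}\|=\mathcal O(\alpha\gamma KH_{\max})$, used in [1], uniformly in $\alpha$. We prove and use that estimate only when $\alpha K\le\frac12$.

### 5.4 Discussion

The proof of Theorem 1 never evaluates $F$ at a local model. This removes the following parts of the argument in [1]:

- the descent estimate for the regularized objective at each local step, and the inner telescoping sum;
- the chain of Young inequalities that extracts descent from (R);
- the convexity argument for the averaging step, and the separate comparison of $F(x_\tau)$ with $F(x_{t-1})$;
- the final passage from gradients at local models to gradients at global models, which [1] does not justify.

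What remains uses only Definitions 1 and 2 and the triangle and Cauchy–Schwarz inequalities.

## 6 Conclusion

The FedAsync bound follows from one deterministic inequality for recursion (1) and a lower bound on one inner product. The published condition on $\rho$ supplies that lower bound only in a degenerate way, while uniform sampling of devices supplies it for smooth non-IID problems. Staleness-dependent mixing weights lie outside the theorem of [1] and are not treated here.

## References

[1] C. Xie, O. Koyejo, I. Gupta. Asynchronous federated optimization. arXiv:1903.03934; OPT 2020.

[2] H. B. McMahan, E. Moore, D. Ramage, S. Hampson, B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.

[3] X. Yu et al. Async-HFL: Efficient and robust asynchronous federated learning in hierarchical IoT networks. IoTDI, 2023. arXiv:2301.06646.

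[4] J. Liu et al. FedASMU: Efficient asynchronous federated learning with dynamic staleness-aware model update. arXiv:2312.05770.

[5] J. Nguyen et al. Federated learning with buffered asynchronous aggregation. AISTATS, 2022. arXiv:2106.06639.

[6] M. T. Toghani, C. A. Uribe. Unbounded gradients in federated learning with buffered asynchronous aggregation. arXiv:2210.01161.

[7] A. Koloskova, S. U. Stich, M. Jaggi. Sharper convergence guarantees for asynchronous SGD for distributed and federated learning. arXiv:2206.08307.

[8] H. Mania et al. Perturbed iterate analysis for asynchronous stochastic optimization. SIAM Journal on Optimization, 2017.

[9] A. Beck, M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM Journal on Imaging Sciences, 2009.

[10] A. Agarwal, J. C. Duchi. Distributed delayed stochastic optimization. arXiv:1104.5525.

[11] L. Bottou, F. E. Curtis, J. Nocedal. Optimization methods for large-scale machine learning. SIAM Review, 2018.

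[12] Y. Nesterov. *Introductory Lectures on Convex Optimization.* Kluwer, 2004.

# Appendix

## A Proofs

Put
$$U=\gamma H_{\max}\sqrt V,\qquad B=4\alpha K\sqrt V\,U+3(L+\mu)(K+1)U^2 .$$
A local run has at most $H_{\max}$ steps, each of length at most $\gamma\sqrt V$. Hence $\|y_{t,h}-x_\tau\|\le U$ and $\|u_t\|\le U$. Also $\|\nabla F\|\le\sqrt V$, because $F$ is an average of $\sqrt V$-Lipschitz functions.

**Theorem 1 (restated).** *Under Assumption 1 and (R), inequality (2) holds with $c=2\rho$.*

**Proof.** *Step 1: the server.* We show from Assumption 1 alone that, on every sample path,
$$\frac1T\sum_{t=1}^T\langle\nabla F(x_{\tau_t}),u_t\rangle\le\frac{F(x_0)-F(x_T)}{\alpha T}+B. \tag{3}$$

Suppose first that $\alpha K\le\frac12$, and let $D=\max_{1\le t\le T}\|x_t-x_{t-1}\|$. Then $\|x_{t-1}-x_\tau\|\le KD$ and $\|x_t-x_\tau\|\le(K+1)D$. By (1), $D\le\alpha KD+\alpha U$, so $D\le2\alpha U$.

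Expand at $x_\tau$, bounding $F(x_t)$ above by Definition 1 and $F(x_{t-1})$ below by Definition 2:
$$
\begin{aligned}
F(x_t)-F(x_{t-1})
&\le\langle\nabla F(x_\tau),x_t-x_{t-1}\rangle+\tfrac L2\|x_t-x_\tau\|^2+\tfrac\mu2\|x_{t-1}-x_\tau\|^2\\
&\le-\alpha\langle\nabla F(x_\tau),u_t\rangle+\alpha\sqrt V\,KD+\tfrac{L+\mu}2(K+1)^2D^2\\
&\le-\alpha\langle\nabla F(x_\tau),u_t\rangle+\alpha B.
\end{aligned}
$$
The second line uses (1), and the third uses $D\le2\alpha U$ and $\alpha(K+1)\le\frac32$. Summing over $t$ and dividing by $\alpha T$ gives (3).

Now suppose that $\alpha K>\frac12$, so that $B\ge2\sqrt V\,U$. By (1), $x_t$ is within $\alpha U$ of a convex combination of earlier models. Induction gives $\|x_t-x_0\|\le\alpha tU$, and hence $F(x_0)-F(x_T)\ge-\alpha T\sqrt V\,U$. The right side of (3) is therefore at least $\sqrt V\,U$, while the left side is at most $\sqrt V\,U$.

*Step 2: the worker.* We show that
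$$\mathbb E\langle\nabla F(x_\tau),u_t\rangle\ge\gamma\epsilon H_{\min}\,m-cU^2. \tag{4}$$
Let $r=\|y_{t,h-1}-x_\tau\|$. Then $r\le U$ and $\rho r=\|v_{t,h}-\nabla f(y_{t,h-1};z_{t,h})\|\le2\sqrt V$. So (R) gives $(1+\epsilon)V\le\rho^2r^2\le c\sqrt V\,U$. Since $m\le V$,
$$\langle\nabla F(x_\tau),v_{t,h}\rangle\ge-V\ge\epsilon m-c\sqrt V\,U .$$
Multiply by $\gamma$ and sum over $h$. Using $H_{\min}\le H_t\le H_{\max}$ and taking expectations gives (4).

*Step 3: combination.* Take expectations in (3) and insert (4):
$$\gamma\epsilon H_{\min}\,m\le\frac{\mathbb E[F(x_0)-F(x_T)]}{\alpha T}+B+cU^2 .$$
Dividing by $\gamma\epsilon H_{\min}$ gives (2). ∎

**Theorem 2 (restated).** *Under Assumption 1 with deterministic $\tau_t$ and $H_t$, inequality (2) holds in cases (a) and (b), with the stated values of $c$.*

**Proof.** Steps 1 and 3 do not use (R), so only (4) must be checked. Since $\tau$ is deterministic, $\mathbb E\|\nabla F(x_\tau)\|^2\ge m$. Summing over $h$ as in Step 2, it therefore suffices to prove
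$$\mathbb E\langle\nabla F(x_\tau),v_{t,h}\rangle\ge\epsilon\,\mathbb E\|\nabla F(x_\tau)\|^2-c\sqrt V\,U. \tag{5}$$
Write $y=y_{t,h-1}$, and recall that $\|y-x_\tau\|\le U$.

(a) Bounded gradients allow differentiation under the expectation. So the conditional mean of $v_{t,h}$ given $(x_\tau,i_t,y)$ is $\nabla F_{i_t}(y)+\rho(y-x_\tau)$. This vector is within $(\ell+\rho)U$ of $\nabla F_{i_t}(x_\tau)$. Hence
$$\mathbb E\langle\nabla F(x_\tau),v_{t,h}\rangle\ge\mathbb E\langle\nabla F(x_\tau),\nabla F_{i_t}(x_\tau)\rangle-(\ell+\rho)\sqrt V\,U,$$
and the hypothesis gives (5).

(b) A convex function on $\mathbb R^d$ that is $M$-smooth in the sense of Definition 1 has an $M$-Lipschitz gradient [12, Theorem 2.1.5]. Applying this to $F+\frac\mu2\|\cdot\|^2$ with $M=L+\mu$ shows that $\nabla F$ is $\Lambda$-Lipschitz, where $\Lambda=L+2\mu$. Consequently,
$$
\begin{aligned}
\langle\nabla F(x_\tau),v_{t,h}\rangle&\ge\langle\nabla F(y)+\rho(y-x_\tau),v_{t,h}\rangle-(\Lambda+\rho)\sqrt V\,U,\\
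\|\nabla F(y)\|^2&\ge\|\nabla F(x_\tau)\|^2-2\Lambda\sqrt V\,U .
\end{aligned}
$$
Taking expectations and applying the hypothesis gives (5) with $c=(1+2\epsilon)\Lambda+\rho$. ∎
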